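# When a Shape-Preserving Perturbation of a Noisy Reference Utility Gives Rate-Optimal Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preference robust optimization protects a decision against errors in an elicited utility function. This paper asks whether the protected decision is also better under the true utility. We study the max-min model of Hu (2013), whose ambiguity set is a least squares ball of increasing concave functions around $n$ noisy utility values. We assume a fixed, well spread questionnaire, i.i.d. sub-Gaussian errors, a smooth and strongly concave true utility, and a concave problem with finitely many scenarios whose optimal outcomes are distinct and interior. With an explicit tolerance, the robust decision has true regret $O_P(n^{-4/7})$. For Gaussian errors and a nondegenerate optimum, optimizing the best fitting utility gives regret of order $n^{-2/5}$, and no rule improves uniformly on $n^{-4/7}$. If the first $m$ derivatives of the true utility strictly alternate in sign and the perturbation preserves these signs, the exponents $4/7$ and $2/5$ become $2m/(2m+3)$ and $(2m-2)/(2m+1)$. Under slightly more smoothness we obtain the exact price of perturbation and a normal limit, which show that the worst case acts as a kernel smoother.

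**Key Words:** Preference Robust Optimization, Utility Elicitation, Shape Constraints, Regret, Minimax Rate

## 1 Introduction

A utility function has to be elicited before it can be optimized, and elicited values contain errors. Preference robust optimization responds by maximizing the worst expected utility over a set of plausible functions (Armbruster and Delage (2015), Hu and Mehrotra (2015)). Much is known about reformulating such models and about their stability under changes in the data (Guo and Xu (2021)). Chen and Liu (2026) bound the error of a concave utility fitted to noisy choices, and show that optimizing the fit is already robust in a probabilistic sense. A basic question remains. Judged by the true utility, is the robust decision any better than the one that optimizes the best fit?

For ambiguity about probabilities, the answer in smooth problems is negative. Lam (2021) shows that robustification cannot improve the first-order regret of empirical optimization, although Duchi and Namkoong (2019) construct a nonsmooth example with a faster rate. We show that for ambiguity about utility the gain can be a power of the sample size, even in smooth problems.

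We use the framework of Hu (2013). Let $\mathcal X$ be a nonempty compact convex subset of a Euclidean space. Let the profits $\xi_k:\mathcal X\to[0,1]$ be continuous and concave, with probabilities $p_k>0$, $k=1,\dots,K$. A *robust decision* solves

$$\max_{x\in\mathcal X}f(x),\qquad f(x):=\min_{v\in\mathcal U}F(x,v),\qquad F(x,v):=\sum_{k=1}^Kp_k\,v(\xi_k(x)).\tag{1}$$

The reference utility consists of $n$ answers $u_r(t_i)=u(t_i)+Z_i$, where $u$ is the true utility and the $Z_i$ are errors. Write $\mu_n$ for the empirical measure of the $t_i$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\mu_n)$. The perturbation region is

$$\mathcal U:=\{v\in\mathfrak U:\|v-u_r\|^2\le\epsilon_0^2+\tau^2\},\qquad \epsilon_0:=\min_{v\in\mathfrak U}\|v-u_r\|.\tag{2}$$

Here $\mathfrak U$ consists of normalized utilities whose first $m$ derivatives alternate in sign. Hu's model is the case $m=2$. A *plug-in decision* maximizes $F(\cdot,\hat u)$, where $\hat u$ attains $\epsilon_0$. We judge a decision by its regret

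$$R_u(x):=\max_{x'\in\mathcal X}F(x',u)-F(x,u).$$

Our standing assumptions, (A1)–(A3) below, require a well spread questionnaire, i.i.d. sub-Gaussian errors, strict derivative signs, a Lipschitz $u^{(m)}$, and distinct interior optimal outcomes. Put

$$h:=\tau^{2/(2m+1)},\qquad \delta:=n^{-1/(2m+1)},$$

and consider deterministic tolerances with

$$h\to0,\qquad h\ge\delta\log n.\tag{3}$$

We prove three results.

1. The robust decision has regret $O_P(h^{2m}+1/(nh^3))$, and $f$ is a lower bound on its true value with probability tending to one (Theorem 4.2). The choice $\tau^2=n^{-(2m+1)/(2m+3)}$ gives regret $O_P(n^{-2m/(2m+3)})$.
2. For Gaussian errors and a nondegenerate optimum, no rule based on the same answers has a uniformly better rate. The plug-in decision has the slower rate $n^{-(2m-2)/(2m+1)}$, however smooth $u$ is (Theorem 5.3).
3. If $u^{(m+1)}$ and the derivative of the design density are continuous near the optimal outcomes, the worst-case marginal utilities are asymptotically normal with explicit bias and variance (Theorem 6.2).

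For $m=2$ the reason is easy to picture. To lower a concave function at an outcome, the adversary replaces an arc by a chord. The tolerance determines the length of the chord, and the slope of the chord averages the errors along it. Decisions depend only on these slopes.

The closest earlier work is in statistics. The minimizer of a convex least squares fit converges at rate $n^{-1/5}$ (Deng et al. (2020), building on Groeneboom et al. (2001)), so the plug-in rate is the expected one. Kernel smoothing locates an extremum faster (Müller (1985)), so the optimal exponent is also familiar. Doss (2019) uses regions like (2) for confidence intervals at a point. Donoho (1994) and Dümbgen (2003) derive kernels from extremal problems like the one in Section 6. Our contribution is that the max-min model attains the optimal rate by itself, with no smoothing step. We know of no earlier result in which a preference robust decision converges faster than the plug-in decision.

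Section 2 gives the assumptions and basic facts. Section 3 locates the worst-case perturbation. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives the limit distribution, and Section 7 applies it to portfolio selection.

## 2 Perturbation region and elicitation errors

Fix an integer $m\ge2$ and $\rho\in(0,1)$. Write $D_jv:=(-1)^{j+1}v^{(j)}$, in the sense of distributions. Let $\mathfrak U$ be the set of continuous functions on $[0,1]$ with

$$v(0)=0,\quad v(1)=1,\quad v(t)\le u_{\sup}(t):=\frac{t^{1-\rho}}{1-\rho},\quad D_jv\ge0\ \text{ on }(0,1),\ \ j=1,\dots,m.$$

Taking $m=3$ adds prudence to risk aversion, and $m=4$ adds temperance. An increment of $v\in\mathfrak U$ over an interval of length $s$ is at most $u_{\sup}(s)$. Hence $\mathfrak U$ is equicontinuous, convex, and compact in the supremum norm, as in Hu (2013). We write $v'_\pm$ for one-sided derivatives.

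**(A1).** The points $t_i\in[0,1]$ are deterministic and distinct. For some $c_0$ and every interval $I$, $|\mu_n(I)-\int_Ig|\le c_0n^{-1/2}$, where $g$ is a Lipschitz density on $[0,1]$ that is positive on $(0,1)$. The errors are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$.

**(A2).** There are $a,\kappa\in(0,1)$ with the following properties. The function $u\in\mathfrak U$ is $C^m$ on $[a,1-a]$, and there $u\le u_{\sup}-\kappa$ and $\kappa\le D_ju\le1/\kappa$ for $1\le j\le m$. Some maximizer $x^*$ of $F(\cdot,u)$ has outcomes $y_k:=\xi_k(x^*)\in(7a,1-7a)$ with $|y_j-y_k|>a$ for $j\ne k$.

**(A3).** $u^{(m)}$ is Lipschitz on $[a,1-a]$ with constant $1/\kappa$.

**Remark 2.1**

1. Monte Carlo points drawn from $g$ satisfy the design condition with probability at least $1-2e^{-c_0^2/2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. If they are independent of the errors, our results apply conditionally on them.
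2. Ties are exceptional. Suppose that $u$ is $C^2$ with $u'>0$ on $(0,1)$, and that all profits lie in $(0,1)$. For almost every $p$ and almost every small shift $b\in\mathbb R^K$ of the profits, the optimal outcomes $y$ are distinct. Indeed, let $\Pi$ be the projection onto the closed convex set $\{z:z\le\xi(x)\text{ for some }x\}$. The vector $(p_ku'(y_k))_k$ is normal to this set at $y-b$. So for some $z$ we have $b=y-\Pi z$ and $p_k=(z-\Pi z)_k/u'(y_k)$. The map $(y,z)\mapsto(p,b)$ is locally Lipschitz, and it sends the null set where $y$ has a tie to a null set. Rescaling $p$ does not change $y$, so $p$ may be normalized.

Fix $\alpha\in(0,1)$. Up to and including Proposition 5.1, the constants $c,C>0$ and the $o(1)$ terms are deterministic. They depend only on $\alpha,m,\rho,a,\kappa,p,g,c_0$, the error law and the sequence $\tau$. In particular they are uniform in $u$. We always take $n$ large and assume (A1) and (A2).

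We first reduce regret to errors in marginal utility.

**Lemma 2.2** *For every $x$, $R_u(x)\ge c|\xi(x)-y|^2$. Suppose that $\hat x$ maximizes $F(\cdot,v)$ for some $v\in\mathfrak U$, and that $\hat y:=\xi(\hat x)\in[2a,1-2a]^K$. With $\Delta:=\max_{k,\pm}|v'_\pm(\hat y_k)-u'(\hat y_k)|$, we have $R_u(\hat x)\le C\Delta^2$ and $|\hat y-y|\le C\Delta$.*

Proof: Concavity and (A2) give

$$u(t)\le u(z)+u'(z)(t-z)-c(t-z)^2,\qquad t\in[0,1],\ z\in[2a,1-2a].\tag{4}$$

The profits are concave and $u$ is increasing, so optimality of $x^*$ implies $\sum_kp_ku'(y_k)(\xi_k(x)-y_k)\le0$. Together with (4) this proves the first claim. In the same way, optimality of $\hat x$ implies $\sum_kp_kv'_\pm(\hat y_k)(y_k-\hat y_k)\le0$, where each derivative is taken on the side of $y_k$. Applying (4) at $z=\hat y_k$ gives

$$0\le R_u(\hat x)\le\Delta|y-\hat y|-c|y-\hat y|^2 .$$

Both remaining claims follow. $\square$

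For an interval $I$, let $M(I)$ be the largest value of $|\langle Z,\mathbf 1_{I'}\rangle|$ over subintervals $I'\subseteq I$. Let $\|\phi\|_{BV}$ be the supremum of $|\phi|$ plus the total variation of $\phi$, both taken on $I$. Summation and integration by parts give

$$|\langle Z,\phi\mathbf 1_I\rangle|\le M(I)\|\phi\|_{BV},\qquad \Big|\int_I\phi\,d\mu_n-\int_I\phi g\Big|\le Cn^{-1/2}\|\phi\|_{BV}.\tag{5}$$

An interval with $|I|\ge n^{-1/2}$ contains at most $Cn|I|$ design points. The maximal inequality for sub-Gaussian sums therefore gives

$$\Pr\{M(I)>z\sqrt{|I|/n}\}\le2e^{-cz^2}.\tag{6}$$

Put $d(s):=\min_k|s-y_k|$.

**Lemma 2.3** *There is an event $\mathcal E$ of probability at least $1-\alpha/2$ on which, for all $s\in[0,1]$ and $r\ge\delta$,*

$$M([s-r,s+r])\le C\sqrt{r/n}\,\log^{1/2}\big(3+(r+d(s))/\delta\big).$$

Proof: Apply (6) to the intervals $y_k+2^i\delta[j-2,j+2]$, for $i\ge0$ and $j\in\mathbb Z$, with $z^2=C\log(3+2^i(1+|j|))$. For large $C$ the failure probabilities sum to at most $\alpha/2$. Every $[s-r,s+r]$ lies in one of these intervals with $r\le2^i\delta<2r$ and $2^i\delta|j|\le d(s)$. $\square$

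**Proposition 2.4** *Let $\tau\to0$. The following hold on $\mathcal E$.*

*(i) Every $v\in\mathcal U$ satisfies $\|v-\hat u\|\le\tau$ and $\|v-u\|_\infty=o(1)$. Every maximizer $\hat x$ of $F(\cdot,v)$ satisfies $\xi(\hat x)=y+o(1)$.*

*(ii) Let $\tau>0$ and let $\hat x$ be a robust decision. There is a saddle point $(\hat x,\hat v)$ of (1). It satisfies $\|\hat v-u_r\|^2=\epsilon_0^2+\tau^2$, and for some $\lambda=\hat\lambda>0$ the function $\hat v$ solves*

$$\min_{v\in\mathfrak U}\ \lambda F(\hat x,v)+\tfrac12\|v-u_r\|^2.\tag{7}$$

Proof: (i) We have $\langle u_r-\hat u,v-\hat u\rangle\le0$ for all $v\in\mathfrak U$. This gives $\|v-\hat u\|\le\tau$ on $\mathcal U$. With $v=u$ it gives $\|\hat u-u\|^2\le\langle Z,\hat u-u\rangle\le3M([0,1])=o(1)$. Equicontinuity and (A1) turn $\|v-u\|=o(1)$ into uniform convergence. Finally $R_u(\hat x)\le2\|v-u\|_\infty$, and Lemma 2.2 applies.

(ii) The minimax theorem supplies $\hat v$. Since $\hat u$ is a Slater point, the ball constraint in the inner problem has a Lagrange multiplier. If it were zero, $\hat v$ would minimize $F(\hat x,\cdot)$ over $\mathfrak U$. Comparison with the identity function would then give $F(\hat x,\hat v)\le\sum_kp_k\hat y_k$. But averaging (4) at $t=0$ and $t=1$ gives $u(z)\ge z+cz(1-z)$, so this contradicts (i). Thus the multiplier is positive and the constraint is active. Let $\hat\lambda$ be the corresponding reciprocal weight. $\square$

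Hu (2013) also imposes $|\int(v-u_r)\,d\mu_n|\le\epsilon_2$. By (i), this condition is redundant on $\mathcal E$ for any fixed $\epsilon_2>0$, so we omit it.

## 3 Shape of the worst-case utility

We work on $\mathcal E$. Let $\hat x$ be a robust decision with outcomes $\hat y_k$, and put $\hat d(s):=\min_k|s-\hat y_k|$. Let $v\in\mathcal U$ solve (7) for some $\lambda\ge0$, and set $w:=v-u$. This covers $(\hat v,\hat\lambda)$. It also covers $(\hat u,0)$, for which $\hat x$ plays no role. Optimality in (7) means that

$$\Lambda(\phi):=\lambda\sum_kp_k\phi(\hat y_k)+\langle w-Z,\phi\rangle\ge0\quad\text{whenever }v+\phi\in\mathfrak U.\tag{8}$$

On $(a,1-a)$ we have $D_mw\ge-D_mu\ge-1/\kappa$. We use this through a standard one-sided inequality of Landau–Kolmogorov type.

**Lemma 3.1** *Let $\phi$ be continuous, with $|\phi|\le Ar^m$ and $D_m\phi\ge-A$ on $(t-r,t+r)$. Then $\|\phi^{(j)}\|_{BV}\le C_mAr^{m-j}$ on $[t-r/2,t+r/2]$ for $j<m$. For $j=m-1$, either one-sided derivative may be used.*

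Proof: Rescale so that $t=0$ and $r=A=1$. After adding $\pm s^m/m!$, we may assume that $\phi^{(m-1)}$ is monotone. Integration by parts bounds the averages of each $\phi^{(j)}$ against fixed smooth densities supported in $(-1,-\frac12)$, $(-\frac12,\frac12)$ and $(\frac12,1)$. By monotonicity, the two outer averages bound $\phi^{(m-1)}$ and its variation on $[-\frac12,\frac12]$. The middle averages then give the other bounds by downward induction on $j$. $\square$

In particular $w^{(j)}=o(1)$ on $J:=(3a/2,1-3a/2)$ for $0\le j<m$. So on $J$ the upper bound $u_{\sup}$ and the sign conditions of order below $m$ hold with a margin. Each competitor below is a constant convex combination of $u$ and $v$ on $[0,2a]$, and likewise on $[1-2a,1]$. For a small step, its difference from $u$ has derivatives of orders $0,\dots,m-1$ smaller than $\kappa$ on $J$. *Only the condition $D_m\ge0$ on $J$ will need checking.*

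Fix a smooth nondecreasing map $\pi:[0,1]\to[0,1]$ that is the identity on $[3a,1-3a]$ and is constant on $[0,2a]$ and on $[1-2a,1]$. For $s\in[4a,1-4a]$ and $\delta\le L\le a$, define

$$\eta(t)=\eta_{s,L}(t):=\big(1+(\pi(t)-s)^2/L^2\big)^{-m-1},\qquad r(t):=L+|t-s|.$$

Then $\eta\ge2^{-m-1}$ on $[s-L,s+L]$, and

$$\eta\le C(L/r)^{2m+2},\qquad|\eta^{(i)}|\le C\eta\,r^{-i}\quad(1\le i\le m).\tag{9}$$

Call the pair $(s,L)$ *$\theta$-flat* if $|w|\le(\theta r)^m$ on $[0,1]$.

**Lemma 3.2** *There is a constant $C_1$ such that the following hold for every $\theta$-flat pair with $\theta\le\theta_0:=\min\{a/2,\kappa/(2C_1)\}$.*

*(i) For $t\in[2a,1-2a]$, $|t'-t|\le\theta L/2$ and $j<m$,*

$$|w^{(j)}(t')|\le C_1(\theta r(t))^{m-j},\qquad\sum_{i=1}^m\binom mi|\eta^{(i)}(t)\,w^{(m-i)}(t')|\le C_1\theta\,\eta(t).$$

*(ii) $\Lambda(\psi-\eta w)\ge0$ for every continuous $\psi$ supported in $(2a,1-2a)$ with $D_m\psi\ge-\eta(D_mu-C_1\theta)$ on $J$. In particular this holds for $\psi=0$.*

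*(iii) We have*

$$|\langle Z,\eta w\rangle|\le CL^{2m+1}(\delta/L)^{m+1/2}\log^{1/2}\big(3+(L+d(s))/\delta\big),$$

$$\lambda\sum_kp_k|\eta w|(\hat y_k)\le CL^{2m+1}\,\lambda\,(L+\hat d(s))^{-m-1}.$$

Proof: (i) For $\theta\le a/2$, the interval of radius $\theta r(t)$ around $t$ lies in $[a,1-a]$, and $|w|\le(2\theta r(t))^m$ on it. Lemma 3.1 and (9) give both bounds, with a constant that does not depend on $\theta$.

(ii) For small $q>0$, Leibniz's rule and (i) give on $J$

$$D_m\big(v+q(\psi-\eta w)\big)\ge(1-q\eta)D_mv+q\eta(D_mu-C_1\theta)+qD_m\psi\ge0.$$

Now apply (8).

(iii) Split $[0,1]$ into the set $|t-s|\le L$ and the shells $2^{i-1}L<|t-s|\le2^iL$, $i\ge1$. On each interval of the $i$th piece, $\|\eta w\|_{BV}\le C2^{-(m+2)i}L^m$. Within $[2a,1-2a]$ this follows from (i) and (9). On the two remaining end intervals, $\eta$ is constant, $r\ge2a$ and $\|w\|_{BV}\le3$. Apply (5) and Lemma 2.3, sum over $i$, and use $n^{-1/2}=\delta^{m+1/2}$. The second bound follows from $|\eta w|\le CL^{2m+2}r^{-m-2}$. $\square$

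We find flat pairs by a point selection argument familiar from elliptic regularity (compare Poláčik et al. (2007)). Given $t\in[5a,1-5a]$, let $s$ maximize $|w(s)|^{1/m}-\theta_0|s-t|$ over $[0,1]$, and put $L:=|w(s)|^{1/m}/\theta_0$. We call $(s,L)$ the *pair selected at $t$*. It satisfies

$$|w(t)|\le(\theta_0L)^m,\qquad|s-t|\le L=o(1).$$

If $L\ge\delta$, the pair is $\theta_0$-flat by the triangle inequality. In that case Lemma 3.2(i) with $j=1$ and (A1) show that

$$|w|\ge\tfrac12(\theta_0L)^m\ \text{ on a subinterval of }[s-L,s+L]\text{ of }\mu_n\text{-mass at least }cL.\tag{10}$$

**Proposition 3.3** *For $t\in[5a,1-5a]$,*

$$|w(t)|^{1/m}\le C\delta\log^{1/(2m+1)}\big(3+d(t)/\delta\big)+C\lambda^{1/(m+1)}\,\mathbf 1\{\hat d(t)\le C\lambda^{1/(m+1)}\}.$$

Proof: Let $(s,L)$ be the pair selected at $t$. We may assume $L\ge\delta$. By (10) and Lemma 3.2(ii),

$$cL^{2m+1}\le\langle w,\eta w\rangle\le|\langle Z,\eta w\rangle|+\lambda\sum_kp_k|\eta w|(\hat y_k).$$

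One of the last two terms is at least $cL^{2m+1}/2$. If it is the first, Lemma 3.2(iii) and $d(s)\le d(t)+L$ give

$$(L/\delta)^{2m+1}\le C\log(3+d(t)/\delta)+CL/\delta,$$

which yields the first term of the claim. If it is the second, then $L+\hat d(s)\le C\lambda^{1/(m+1)}$. This bounds both $L$ and $\hat d(t)$. $\square$

Put $\bar\delta:=\delta(\log n)^{1/(2m+1)}$. Under (3),

$$\bar\delta=o(h),\qquad n^{-1/2}h^{m+1/2}\log^{1/2}n=o(h^{2m+1}),\qquad\bar\delta^{2m}=o(n^{-1/2}h^{m-1/2}).\tag{11}$$

**Proposition 3.4** *Under (3), $ch^{m+1}\le\hat\lambda\le Ch^{m+1}$ and $ch^m\le F(\hat x,u)-f(\hat x)\le Ch^m$.*

Proof: Proposition 3.3 with $\lambda=0$ gives $|\hat u-u|\le C\bar\delta^m=o(h^m)$ on $[5a,1-5a]$. Now take $v=\hat v$, and let $(s,L)$ be the pair selected at $t\in[6a,1-6a]$. If $L\ge h$, then (10) gives $h^{2m+1}=\tau^2\ge\|\hat v-\hat u\|^2\ge cL^{2m+1}$. Hence $|w|\le C_2h^m$ on $[6a,1-6a]$ for some constant $C_2$.

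Since $w=o(1)$ everywhere, the pair $(\hat y_1,Ah)$ is $\theta_0$-flat for every large fixed $A$. Let $\psi_0\ge0$ be smooth and supported in $[-1,1]$, with $\psi_0(0)=1$. For a small $c_1$ that does not depend on $A$, Lemma 3.2(ii) applies to

$$\psi=-c_1(Ah)^m\psi_0\big((\cdot-\hat y_1)/(Ah)\big).$$

Drop the term $-\langle w,\eta w\rangle\le0$, and bound the error terms by Lemmas 2.3 and 3.2(iii) and by (11). This gives

$$\hat\lambda\,(p_1c_1A^m-C_2)\,h^m\le C_Ah^{2m+1}.$$

A large $A$ proves $\hat\lambda\le Ch^{m+1}$.

Comparing $\hat v$ with $\hat u$ in (7) gives

$$\tfrac12h^{2m+1}\le\hat\lambda\big(F(\hat x,\hat u)-F(\hat x,\hat v)\big)\le C\hat\lambda h^m.$$

This proves the lower bound on $\hat\lambda$. It also shows that $F(\hat x,\hat u)-f(\hat x)$ lies between $ch^m$ and $Ch^m$. Replacing $\hat u$ by $u$ changes this difference by $o(h^m)$. $\square$

## 4 Regret of the robust decision

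Assume (3) and (A3), and take $(v,\lambda)=(\hat v,\hat\lambda)$. By Propositions 3.3 and 3.4, there is $C_3\ge1$ such that, on $[5a,1-5a]$,

$$|w|\le(C_3h)^m\ \text{ everywhere},\qquad|w|\le(C_3\bar\delta)^m\ \text{ where }\hat d\ge C_3h.\tag{12}$$

Lemma 3.1 then gives $w'_\pm=O(h^{m-1})$ near the outcomes. This is not enough, because it only gets worse as the tolerance grows. We show that at the outcomes themselves the slope error is at most of order

$$e_n:=h^m+(nh^3)^{-1/2}.$$

The proof slides the perturbation sideways and uses the fact that the adversary cannot gain from doing so. This is a domain variation of the kind behind Pohozaev's identity.

Fix $k$ and write $z:=\hat y_k$. Put $A_0:=C_3(1+1/\theta_0)$, $L:=C_3\bar\delta/\theta_0$ and $s_\pm:=z\pm A_0h$. The three pairs $(z,A_0h)$, $(s_-,L)$ and $(s_+,L)$ are $\theta_0$-flat. Within distance $a/2$ of $z$ this follows from (12), and farther away it follows from $w=o(1)$. Denote their weights by $\eta_0,\eta_-,\eta_+$.

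Choose a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[s_-,s_+]$, vanishes outside $[s_--L,s_++L]$, and satisfies $|\chi^{(i)}|\le CL^{-i}$ for $i\le m$. We call the two intervals of length $L$ the transition zones.

**Lemma 4.1** *Let $|\beta|\le\kappa^{-2}$. Let $\nu$ be the essential supremum of $|(D_mu)'+\beta D_mu|$ on $|t-z|\le2A_0h$, and put*

$$\Gamma:=\frac12\int\chi g'w^2-\beta\Big(\lambda p_kw(z)+\int\chi gw^2\Big).$$

*On $\mathcal E$, for either choice of sign,*

$$\pm\big(\lambda p_kw'_\pm(z)-\langle Z,\chi w'_\pm\rangle-\Gamma\big)\ge-C\nu h^{2m+1}-o(h^{m+1}e_n).$$

Proof: For a constant $A_1$ and a small real $q$, define

$$\omega:=A_1\big(\nu\eta_0+L^{-1}\eta_-+L^{-1}\eta_+\big),\qquad T(t):=t+q\chi(t),$$

$$W:=(1+q\beta\chi)\,(w\circ T),\qquad v_q:=u+(1-|q|\omega)W.$$

We first show that $v_q\in\mathfrak U$ for large $A_1$ and small $|q|$. In this step $n$ and the data are fixed, and the constants in $O(q)$ and $O(q^2)$ may depend on them.

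The chain rule and Leibniz's rule give

$$D_mW=(1+q\beta\chi)(T')^m\,(D_mw)\circ T+\sum_{i=0}^{m-1}b_i\,w^{(i)}\circ T.$$

Here $(D_mw)\circ T$ is the pullback of a distribution by a diffeomorphism, so it is at least $-(D_mu)\circ T$. The $b_i$ vanish outside the transition zones, and $|b_i|\le C|q|L^{-(m-i+1)}+O(q^2)$. Near those zones $|w^{(i)}|\le CL^{m-i}$ by Lemma 3.2(i). Therefore $D_mW+D_mu$ is bounded below

- by $0$ off the support of $\chi$;
- by $-\nu|q|-O(q^2)$ on $(s_-,s_+)$;
- by $-C|q|/L-O(q^2)$ on the transition zones.

In all three cases,

$$D_mW\ge-D_mu-C|q|\omega/A_1-O(q^2).$$

We also have $W^{(j)}=w^{(j)}\circ T+O(q)$ for $j<m$. Leibniz's rule and Lemma 3.2(i), applied to each of the three weights, now give on $J$

$$D_mv_q\ge|q|\omega\big(D_mu-C/A_1-\kappa/2\big)-O(q^2).$$

Choose $A_1$ so that $C/A_1\le\kappa/4$. Since $\omega$ has a positive minimum, the right side is nonnegative for small $|q|$. Thus $v_q\in\mathfrak U$.

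Apply (8) to $v_q-v$, divide by $|q|$, and let $q\to0^\pm$. The functional $\Lambda$ involves only finitely many point values, so

$$\pm\Lambda(\chi w'_\pm+\beta\chi w)\ge\Lambda(\omega w)\ge-C\big(\nu h^{2m+1}+\bar\delta^{2m}\big).\tag{13}$$

The last inequality drops $\langle w,\omega w\rangle\ge0$ and uses Lemma 3.2(iii), with $\lambda\le Ch^{m+1}$ and $\hat d(s_\pm)=A_0h$.

It remains to expand the left side of (13). Lemma 3.1 gives $\|w\|_{BV}\le Ch^m$ and $\|w'_\pm\|_{BV}\le Ch^{m-1}$ on the support of $\chi$. Also $\int|\chi'|w^2\le C\bar\delta^{2m}$. By (5), integration by parts and Lemma 2.3,

$$\begin{aligned}
\langle w,\chi w'_\pm\rangle&=-\tfrac12\textstyle\int\chi g'w^2+O(\bar\delta^{2m}+n^{-1/2}h^{2m-1}),\\
\langle w,\chi w\rangle&=\textstyle\int\chi gw^2+O(n^{-1/2}h^{2m}),\\
\langle Z,\chi w\rangle&=O(n^{-1/2}h^{m+1/2}\log^{1/2}n).
\end{aligned}$$

Since $h^{m+1}e_n=h^{2m+1}+n^{-1/2}h^{m-1/2}$, all these remainders are $o(h^{m+1}e_n)$ by (11). Substituting them in (13) proves the lemma. $\square$

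**Theorem 4.2** *Suppose that (A1)–(A3) and (3) hold. For each $\alpha\in(0,1)$ there are $C$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-\alpha$, every robust decision satisfies*

$$R_u(\hat x)\le C\Big(h^{2m}+\frac1{nh^3}\Big),\qquad C^{-1}h^m\le F(\hat x,u)-f(\hat x)\le Ch^m.$$

*The constants are uniform over all $u$ satisfying (A2) and (A3) with the given $a$ and $\kappa$. In particular, $\tau^2=n^{-(2m+1)/(2m+3)}$ gives $R_u(\hat x)=O_P(n^{-2m/(2m+3)})$.*

Proof: The second assertion is Proposition 3.4. On $\mathcal E$, (12) and Lemmas 3.1 and 2.2 give $|\hat y-y|\le Ch^{m-1}\le Ch$. So $\chi$ is supported in a deterministic interval $I_k=[y_k-Ch,y_k+Ch]$. By (6), with probability at least $1-\alpha/2$, $M(I_k)\le C\sqrt{h/n}$ for all $k$. On this event and $\mathcal E$, (5) gives

$$|\langle Z,\chi w'_\pm\rangle|\le Cn^{-1/2}h^{m-1/2}.$$

Apply Lemma 4.1 with $\beta=0$, so that $\nu\le1/\kappa$ and $|\Gamma|\le Ch^{2m+1}$. Dividing by $\lambda p_k\ge ch^{m+1}$ gives $w'_+(z)\ge-Ce_n$ and $w'_-(z)\le Ce_n$. Concavity of $\hat v$ gives $w'_+\le w'_-$. Hence $|w'_\pm(\hat y_k)|\le Ce_n$ for every $k$, and Lemma 2.2 completes the proof. $\square$

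## 5 The plug-in decision and a lower bound for all rules

We need a uniform upper bound for the plug-in decision in order to prove the matching lower bound.

**Proposition 5.1** *Under (A1) and (A2), on $\mathcal E$, every plug-in decision $x_0$ satisfies $R_u(x_0)\le C\delta^{2m-2}$.*

Proof: By Proposition 2.4(i), $z:=\xi_k(x_0)=y_k+o(1)$. Let $r:=\delta\log(3+d(z)/\delta)$. Proposition 3.3 with $\lambda=0$ gives $|\hat u-u|\le Cr^m$ on $[z-r,z+r]$. Lemma 3.1 then gives $|\hat u'_\pm(z)-u'(z)|\le Cr^{m-1}$. Define $\Delta$ as in Lemma 2.2, so that $d(z)\le C\Delta$. Since $\delta^{m-1}\le\delta$, the ratio $\zeta:=\Delta/\delta^{m-1}$ satisfies $\zeta\le C\log^{m-1}(3+C\zeta)$. Hence $\zeta$ is bounded, and Lemma 2.2 applies. $\square$

From now on $u$ and the decision problem are fixed, and constants may depend on them. A lower bound requires that the optimum can respond to the utility. This is our nondegeneracy condition.

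**(A4).** There are $\bar x$ and $b\ne0$ such that $x^*+s\bar x\in\mathcal X$ and $\xi(x^*+s\bar x)=y+sb$ for $|s|\le1$.

We may assume $b_1>0$. Fix a smooth $\psi_1$ supported in $[-1,1]$ with $|\psi_1(s)|\le|s|$, and with $\psi_1(s)=s$ for $|s|\le\frac12$. For $0<\Delta\le L\le a/4$, put

$$\tilde u:=u+\Delta L\,\psi_1\big((\cdot-y_1)/L\big).$$

**Lemma 5.2** *Under (A2) and (A4), $\max\{R_u(x),R_{\tilde u}(x)\}\ge c\Delta^2$ for all $x$, where $c$ does not depend on $\Delta$ or $L$.*

Proof: Let $F^*:=F(x^*,u)$. Optimality in both directions gives $\sum_kp_ku'(y_k)b_k=0$. If $s$ is a small fixed multiple of $\Delta$, then

$$F(x^*+s\bar x,\tilde u)\ge F^*+p_1b_1\Delta s-Cs^2\ge F^*+2c_2\Delta^2$$

for some $c_2\in(0,1)$. Suppose that $R_u(x)<c\Delta^2$ with $c$ small. Lemma 2.2 gives $|\xi(x)-y|\le c_2\Delta$. Only the first outcome can then lie where $\tilde u\ne u$, so $F(x,\tilde u)\le F^*+c_2\Delta^2$. Hence $R_{\tilde u}(x)\ge c_2\Delta^2$. $\square$

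**Theorem 5.3** *Suppose that (A1), (A2) and (A4) hold and that the errors are Gaussian.*

*(i) The plug-in decision satisfies $R_u(x_0)=O_P(n^{-(2m-2)/(2m+1)})$, and*

$$\liminf_{n\to\infty}\Pr\nolimits_u\big\{R_u(x_0)\ge n^{-(2m-2)/(2m+1)}\big\}>0.$$

*(ii) Suppose also that (A3) holds. There are $c>0$ and utilities $\tilde u_n\to u$, satisfying (A2) and (A3) with constants $a$ and $\kappa/2$, such that for large $n$ every decision rule $x_n$ based on the answers satisfies*

$$\max_{v\in\{u,\tilde u_n\}}\Pr\nolimits_v\big\{R_v(x_n)\ge c\,n^{-2m/(2m+3)}\big\}\ge\tfrac14.$$

Proof: We use Le Cam's two-point method (see Tsybakov (2009)). Suppose that $L\ge\delta$, $L\to0$ and $\Delta\le c_3L^{m-1}$, with $c_3$ small. Then $\tilde u$ satisfies (A2) with constants $a$ and $\kappa/2$ for large $n$. The derivative bounds are immediate, and its optimal outcomes tend to $y$ by Lemma 2.2. The likelihood ratio satisfies

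$$\mathbb E_u\big[(d\Pr\nolimits_{\tilde u}/d\Pr\nolimits_u)^2\big]=\exp\big(n\|\tilde u-u\|^2/\sigma^2\big)\le\exp(Cn\Delta^2L^3).\tag{14}$$

(i) The upper bound is Proposition 5.1. For the lower bound take $L=A\delta$ and $\Delta=c_3L^{m-1}$. By Proposition 5.1 there is an event $\mathcal E'$ with $\Pr_{\tilde u}(\mathcal E')\ge\frac12$ on which $R_{\tilde u}(x_0)\le C_4\delta^{2m-2}$. By uniformity, $C_4$ does not depend on $A$. Choose $A$ so large that the bound $c\Delta^2$ of Lemma 5.2 exceeds $(1+C_4)\delta^{2m-2}$. Then $R_u(x_0)\ge\delta^{2m-2}$ on $\mathcal E'$. The Cauchy–Schwarz inequality and (14) give $\Pr_u(\mathcal E')\ge\frac14\exp(-CA^{2m+1})$.

(ii) Take $L=n^{-1/(2m+3)}$ and $\Delta=c_3L^m$. For small $c_3$, the function $\tilde u$ also satisfies (A3) with $\kappa/2$, and (14) is at most 2. The total variation distance between the two laws is then at most $\frac12$. Lemma 5.2 gives the claim. $\square$

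The tolerance need not be tuned closely. By Theorem 4.2, the robust decision has a smaller order of regret than the plug-in decision whenever $\delta\log n\le h=o(\delta^{(m-1)/m})$. For $m=2$ this is the range $n^{-1}\log^5n\le\tau^2=o(n^{-1/2})$.

## 6 Limit distribution

Let $\mathcal K$ be the convex set of continuous, compactly supported functions $\phi$ on $\mathbb R$ with $D_m\phi\le1$. Consider

$$\max_{\phi\in\mathcal K}\ \phi(0)-\frac12\int\phi^2.\tag{15}$$

Write $g_k:=g(y_k)$ and $\gamma_k:=D_mu(y_k)$.

**Lemma 6.1** *Suppose that (A1)–(A3) and (3) hold. Problem (15) has a unique solution $\Psi\ne0$. Let $v\in\mathcal U$ solve (7) with $\lambda/h^{m+1}$ in a fixed compact subset of $(0,\infty)$, and put $L_k:=(\lambda p_k/(g_k\gamma_k))^{1/(m+1)}$. Then, uniformly on $\mathcal E$ and locally uniformly in $s$,*

$$\Psi_n(s):=-\frac{w(\hat y_k+L_ks)}{\gamma_kL_k^m}\ \longrightarrow\ \Psi(s).$$

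Proof: Take any sequence of data sets in $\mathcal E$. By Proposition 3.3 and Lemma 3.1, every subsequence of $\Psi_n$ has a further subsequence converging locally uniformly to a compactly supported function $\tilde\Psi$. Since $D_mw\ge-D_mu$, we have $\tilde\Psi\in\mathcal K$.

Fix $\phi\in\mathcal K$ and $\zeta\in(0,1)$. For large fixed $A$, the pair $(\hat y_k,Ah)$ is $\theta$-flat with $\theta=C/A$. As $A$ grows, its weight tends to 1 on the rescaled supports of $\phi$ and $\tilde\Psi$. So for large $A$ and $n$, Lemma 3.2(ii) applies to

$$\psi=-(1-\zeta)\gamma_kL_k^m\,\phi\big((\cdot-\hat y_k)/L_k\big).$$

Divide $\Lambda(\psi-\eta w)\ge0$ by $g_k\gamma_k^2L_k^{2m+1}$. The terms involving $Z$ vanish in the limit by (11), and those from the other outcomes vanish by (9). Discard the part of $-\langle w,\eta w\rangle$ outside the rescaled supports. Let $n\to\infty$, then $A\to\infty$, and then $\zeta\to0$. Using (5), we obtain

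$$\tilde\Psi(0)-\int\tilde\Psi^2\ \ge\ \phi(0)-\int\tilde\Psi\phi.\tag{16}$$

This is the optimality condition for (15). The objective is strictly concave, so the solution is unique and the whole sequence converges. A small multiple of a smooth bump has positive objective value, so $\Psi\ne0$. $\square$

Put $I_0:=\int\Psi^2$ and $I_1:=\int(\Psi')^2$. The map $\phi\mapsto r^m\phi(\cdot/r)$ preserves $\mathcal K$. Differentiating the objective at $r=1$ gives

$$\Psi(0)=\frac{2m+1}{2m}\,I_0.\tag{17}$$

For $m=2$, the solution is the Epanechnikov kernel $\Psi(s)=\frac12(r^2-s^2)_+$ with $r^3=\frac32$. Indeed, this function is a centered probability density, and Jensen's inequality for the convex function $\phi+s^2/2$ gives (16). In this case $I_0=2r^2/5$ and $I_1=1$.

Define bandwidths $H_1,\dots,H_K$, each a constant multiple of $h$, by

$$H_k^{m+1}\ \propto\ \frac{p_k}{g_k\gamma_k},\qquad I_0\sum_kg_k\gamma_k^2H_k^{2m+1}=\tau^2.\tag{18}$$

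**Theorem 6.2** *Suppose that (A1)–(A3) and (3) hold, and that $u^{(m+1)}$ and $g'$ are continuous near each $y_k$. Put $\gamma_k':=(D_mu)'(y_k)$. For any measurable choice of saddle points $(\hat x,\hat v)$,*

$$F(\hat x,u)-f(\hat x)=(1+o_P(1))\,\Psi(0)\sum_kp_k\gamma_kH_k^m.$$

*Moreover $\hat v'_\pm(\hat y_k)-u'(\hat y_k)=B_k+S_kN_{n,k}+o_P(e_n)$, where*

$$B_k:=\frac{I_0H_k^m}{2}\Big(\frac{\gamma_kg'(y_k)}{g_k}-\frac{\gamma_k'}{m}\Big),\qquad S_k^2:=\frac{\sigma^2I_1}{n\,g_kH_k^3},$$

*and $(N_{n,1},\dots,N_{n,K})$ converges in distribution to a standard normal vector.*

Proof: We argue on $\mathcal E$. This suffices because $\alpha$ is arbitrary.

We first identify $\hat\lambda$. For $0<\lambda\le\hat\lambda$, let $v_\lambda$ solve (7), with $v_{\hat\lambda}=\hat v$. Put $P(\lambda):=F(\hat x,u)-F(\hat x,v_\lambda)$. Comparing the objectives for two values of $\lambda$ shows that $\|v_\lambda-u_r\|$ is nondecreasing, so $v_\lambda\in\mathcal U$. The optimal value of (7) is concave and Lipschitz in $\lambda$, with supergradient $F(\hat x,v_\lambda)$. Integrating from $0$ to $\hat\lambda$ gives

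$$\frac{\tau^2}{2}=\hat\lambda\int_0^1\big(P(\hat\lambda)-P(s\hat\lambda)\big)\,ds.$$

Let $L_k$ correspond to $\hat\lambda$. By Lemma 6.1, for each $s\in(0,1]$,

$$P(s\hat\lambda)=(1+o(1))\,s^{m/(m+1)}\,\Psi(0)\sum_kp_k\gamma_kL_k^m.$$

Also $|P|\le Ch^m$ by Proposition 3.3. Bounded convergence and (17) give $\tau^2=(1+o(1))I_0\sum_kg_k\gamma_k^2L_k^{2m+1}$. Hence $L_k/H_k\to1$, which proves the first assertion.

Next apply Lemma 4.1 with $\beta=-\gamma_k'/\gamma_k$, so that $\nu=o(1)$. We have $\hat\lambda p_k=(1+o(1))g_k\gamma_kH_k^{m+1}$. Lemma 6.1 gives

$$\Gamma=\gamma_k^2H_k^{2m+1}\Big(\tfrac12g'(y_k)I_0+\beta g_k(\Psi(0)-I_0)+o(1)\Big).$$

By (17), $\Gamma/(\hat\lambda p_k)=B_k+o(h^m)$.

It remains to treat the term involving $Z$. Theorem 4.2 and Lemma 2.2 give $\hat y-y=O_P(e_n)=o_P(h)$. Consider

$$\phi_n(s):=\frac{(\chi w'_\pm)(y_k+H_ks)}{\gamma_kH_k^{m-1}}+\Psi'(s).$$

These functions have uniformly bounded support and variation. By Lemma 6.1 and Helly's selection theorem, they tend to zero in $L^1$, in probability.

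Divide the support into cells of a small fixed length $\zeta$. By (6), the corresponding intervals on the original scale all have $M\le\zeta^{1/4}\sqrt{h/n}$, with a probability that tends to 1 as $\zeta\to0$. Write $\phi_n$ as the function of its cell averages plus a remainder. The averages tend to zero. By (5), the remainder contributes at most $C\zeta^{1/4}\sqrt{h/n}$ to the inner product with $Z$. Letting $n\to\infty$ and then $\zeta\to0$ gives

$$\langle Z,\chi w'_\pm\rangle=-\gamma_kH_k^{m-1}\big\langle Z,\Psi'((\cdot-y_k)/H_k)\big\rangle+o_P(n^{-1/2}h^{m-1/2}).$$

The inner product on the right has bounded deterministic weights and variance $(1+o(1))\sigma^2g_kH_kI_1/n$. It is asymptotically normal by Lindeberg's theorem. Different $k$ use disjoint sets of errors, so the limits are independent.

Lemma 4.1 now bounds $w'_+(\hat y_k)$ from below and $w'_-(\hat y_k)$ from above by $B_k+S_kN_{n,k}+o_P(e_n)$. Since $w'_+\le w'_-$, the second assertion follows. $\square$

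## 7 Case Study: Portfolio Selection

In portfolio selection $\mathcal X$ is a simplex and $\xi$ is affine. Assumption (A4) holds as soon as the optimal portfolio contains two assets with different returns. The exponential utility and the beta design density used by Hu (2013), rescaled to $[0,1]$, meet our smoothness and sign requirements for every $m$. Under strict complementarity, Theorem 6.2 determines the leading term of the regret.

**Corollary 7.1** *In the setting of Theorem 6.2, let $\mathcal X$ be a polytope and let $\xi$ be affine. Suppose that $x^*$ lies in the relative interior of the face $\mathcal X_0$ on which $\sum_kp_ku'(y_k)\xi_k(x)$ is maximal. Let $V$ be the linear span of $\xi(\mathcal X_0)-y$, and define the quadratic form*

$$G(\Delta):=\max_{b\in V}\sum_kp_k\big(\Delta_kb_k+\tfrac12u''(y_k)b_k^2\big).$$

*Then $R_u(\hat x)=G\big((B_k+S_kN_{n,k})_k\big)+o_P(e_n^2)$.*

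Proof: The vector $\hat y$ maximizes $\sum_kp_k\hat v(z_k)$ over the polytope $\xi(\mathcal X)$. So it maximizes $\sum_kp_kq_kz_k$ for some supergradients $q_k$ of $\hat v$ at $\hat y_k$. These converge in probability to $u'(y_k)$. With probability tending to one, $\hat y$ therefore lies in the face $\xi(\mathcal X_0)$, and in its relative interior because $\hat y\to y$. Hence $\sum_kp_k(q_k-u'(y_k))b_k=0$ for all $b\in V$. By Theorem 6.2,

$$q_k-u'(y_k)=u''(y_k)(\hat y_k-y_k)+B_k+S_kN_{n,k}+o_P(e_n).$$

Thus $\hat y-y$ equals the maximizer in the definition of $G$, up to $o_P(e_n)$. A second-order expansion of $R_u$ finishes the proof. $\square$

With the $N_{n,k}$ replaced by their normal limits, the leading term has mean $\mathsf b\,h^{2m}+\mathsf s/(nh^3)$, where $\mathsf b,\mathsf s\ge0$ are determined by (18) and Theorem 6.2. If both are positive, this mean is smallest at

$$\tau^2=\Big(\frac{3\,\mathsf s}{2m\,\mathsf b\,n}\Big)^{(2m+1)/(2m+3)}.$$

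These results are asymptotic, with $K$ fixed, and the upper bounds hold in probability. They take effect once the bandwidths are small compared with the gaps between the optimal outcomes, which may require a very large $n$. They do not cover tied outcomes, continuous profit distributions, or adaptively chosen questions.
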